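\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\minset}{\mathcal{X}^\ast}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\gen}{\mathcal{L}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dotp}[1]{\langle #1\rangle}

\title{Random Times versus Line Search in Non-Convex Acceleration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two mechanisms make Nesterov momentum work on benign non-convex landscapes. One is a line search, which uses function values. The other is the random clock of the continuized method, which uses only gradients. On quasar-convex functions they give the same rate up to a logarithm. We prove that they are not equivalent in general, and we determine the gap. Consider $L$-smooth functions that increase along rays from their minimizer, and whose gradient is, at each point, either large or well aligned with the direction of the minimizer, at level $\lambda$. With function values, accuracy $\varepsilon$ is reached from distance $R$ in $\tilde\Theta(1/\lambda)$ queries. With gradients only, the optimal complexity of randomized algorithms is
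\[
\tilde\Theta\Big(\tfrac1\lambda\min\big\{\tfrac1\lambda,\ (LR^2/\varepsilon)^{1/3}\big\}\Big).
\]
Removing the line search can therefore square the complexity. A restarted continuized method attains the cube-root branch. We also show that random times do suffice when the Polyak-\L{}ojasiewicz inequality holds along rays, a condition weaker than strong quasar-convexity. The same method then has the accelerated linear rate up to one logarithm, with stochastic gradients and for an arbitrary set of minimizers.
\end{abstract}

\noindent\textbf{Keywords:} Non-Convex Optimization, Continuized Algorithms, Oracle Complexity, Randomized Lower Bounds, Line Search

\section{Introduction}
We are interested in the number of oracle queries needed to solve
\begin{equation}\label{prob}\tag{P}
\min_{x\in\R^d} f(x)=:f^\ast,
\end{equation}
where $f$ is continuously differentiable and attains its minimum, and where the bounds may not depend on $d$. For smooth convex functions, momentum \citep{nesterov1983} improves quadratically on gradient descent and is optimal \citep{nemirovski1983}. It never evaluates $f$. Under the Polyak-\L{}ojasiewicz (PL) inequality alone, no deterministic first-order method improves on gradient descent \citep{yue2023}. Between these two cases lie classes of non-convex functions on which acceleration is possible, but on which the known algorithms add a mechanism to the momentum iteration.

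\subsection{Two Ways to Stabilize Momentum}
Nesterov's method keeps two points $\tilde x_k,\tilde z_k$ and evaluates the gradient at a point $\tilde y_k$ between them:
\begin{equation}\label{eq:nest}
\tilde y_k\in[\tilde x_k,\tilde z_k],\qquad \tilde x_{k+1}=\tilde y_k-\gamma\nabla f(\tilde y_k),\qquad \tilde z_{k+1}=\tilde z_k-\gamma'\nabla f(\tilde y_k).
\end{equation}
Its analysis bounds $f(\tilde y_k)-f(\tilde x_k)$ by a multiple of $\dotp{\nabla f(\tilde y_k),\tilde z_k-\tilde y_k}$. Convexity gives this bound, and a restriction on negative curvature gives it approximately \citep{hermant2024,gupta2025}. Without such assumptions, one has to choose $\tilde y_k$ with more care.

\medskip\noindent\textbf{(i) Line search \:} One can look for a suitable $\tilde y_k$ by comparing values of $f$ on the segment. This yields accelerated rates for quasar-convex functions \citep{nesterov2021,hinder2020}.

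\medskip\noindent\textbf{(ii) Random times \:} In the continuized method of \citet{even2021}, $\tilde x_k$ slides toward $\tilde z_k$ for an exponential time. The required bound then holds in expectation for every $f$. \citet{wang2023} used this to remove the line search for quasar-convex functions. \citet{hermant2025} improved the rate, and extended it to stochastic gradients and to convex sets of minimizers with $C^2$ boundary. Random times have since replaced safeguards and search procedures in other non-convex settings \citep{hermant2026b,gbaguidi2026}.

\subsection{The Question and Contributions}
These results suggest that randomization can do whatever a line search does. There is a simple reason to believe it: a difference of values is an integral of the gradient, and one random sample estimates this integral without bias. We ask whether the belief is correct.

The usual lower bounds cannot settle this, because they hold for an oracle that also returns values. The closest earlier work is that of \citet{chewi2023}. They show that values help to find stationary points in dimension one, an advantage that disappears in high dimension \citep{carmon2020}. \citet{jordan2023} prove a lower bound for deterministic gradient-only algorithms on non-smooth functions. We know of no earlier polynomial gap between the dimension-free complexities of smooth first-order minimization with and without values that holds against randomized algorithms.

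\medskip\noindent\textbf{Contributions \:}
(i) We consider the functions whose gradient is everywhere \emph{steep or aligned} at level $\lambda$, which is the property a line search exploits. With values, $\tilde\bigO(1/\lambda)$ queries suffice (Proposition~\ref{prop:values}). Our main result is that every randomized gradient-only algorithm needs $\Omega(\lambda^{-1}\min\{\lambda^{-1},(LR^2/\varepsilon)^{1/3}\})$ queries. This remains true if the algorithm is granted a small multiple of $1/\lambda$ function values (Theorem~\ref{thm:lower}).

(ii) We match this bound up to logarithmic factors (Theorem~\ref{thm:upper}). When $LR^2/\varepsilon\le\lambda^{-3}$, the matching algorithm is a restarted continuized method.

(iii) We show that the gap closes, up to logarithms, if the PL inequality holds along rays. The same method then needs $\bigO(\rho\sqrt{L/\mu}\,\log(2L/\mu))$ stochastic gradients to gain a constant factor, where $\rho$ is the strong growth constant. Nothing is assumed on the set of minimizers (Theorem~\ref{thm:rpl}).

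\section{Assumptions and Notations}
We write $\minset=\arg\min f$, $F=f-f^\ast$ and $r(x)=\operatorname{dist}(x,\minset)$. We set $\nu(x)=\nabla f(x)/\norm{\nabla f(x)}$, with $\nu(x)=0$ at critical points. For $t\in\R$, $t_+=\max\{t,0\}$ and $t_-=\max\{-t,0\}$. The symbols $c_0,c_1,C,C_0,C_1,L_0$ denote positive numerical constants.

\subsection{Geometrical Assumptions}
The first assumption is in force throughout.
\begin{assumption}[$L$-smooth]
For all $x,y$, we have $f(y)\le f(x)+\dotp{\nabla f(x),y-x}+\frac L2\norm{y-x}^2$.
\end{assumption}
It implies $\norm{\nabla f(x)}^2\le 2LF(x)\le L^2r(x)^2$. For $x\notin\minset$, define the \emph{steepness} and the \emph{alignment}
\[
p(x)=\frac{\norm{\nabla f(x)}}{\sqrt{2LF(x)}},\qquad a(x)=\max_{\pi}\frac{\dotp{\nu(x),x-\pi}}{r(x)},
\]
where $\pi$ ranges over the minimizers nearest to $x$. On $\minset$ we set $a=0$. Both quantities are at most $1$. The PL inequality reads $p^2\ge\mu/L$. The aiming condition of \citet{hermant2026a} is a positive lower bound on $a$.

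\begin{assumption}[SA$_\lambda$, steep or aligned]
For some $\lambda\in(0,1]$, every $x\notin\minset$ satisfies $a(x)\ge0$ and $\max\{p(x)^2,a(x)^2\}\ge\lambda$.
\end{assumption}
Under (SA$_\lambda$), every critical point is a global minimizer. A short step from a steep point reduces $F$ by a fraction $\lambda$. A long step from an aligned point reduces $r^2$ by a fraction $\lambda$. This is the dichotomy by which \citet{allenzhu2017} explain acceleration, taken here as a hypothesis.

\begin{assumption}[RPL$_\mu$, PL along rays]
For some $\mu\in(0,L]$, every $x\notin\minset$ has a nearest minimizer $\pi$ such that
\[
\Big\langle\nabla f(x),\frac{x-\pi}{\norm{x-\pi}}\Big\rangle\ge\sqrt{2\mu F(x)}.
\]
\end{assumption}
This says that $pa\ge\sqrt{\mu/L}$, so it implies (SA$_\lambda$) with $\lambda=\sqrt{\mu/L}$. It covers the following classes.
\begin{itemize}[itemsep=1pt]
\item Strong quasar-convexity, $\dotp{\nabla f(x),x-\pi}\ge\tau(F(x)+\frac\mu2r(x)^2)$, implies (RPL$_{\tau^2\mu}$) by the arithmetic-geometric mean inequality. The strong aiming condition of \citet{gupta2025} is the case $\tau=1$, with several minimizers allowed.
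\item The restricted secant inequality, $\dotp{\nabla f(x),x-\pi}\ge\mu r(x)^2$, implies (RPL$_{\mu^2/L}$).
\item The PL inequality together with $a\ge a_0>0$ implies (RPL$_{a_0^2\mu}$).
\end{itemize}

\subsection{Oracles}
A \emph{gradient query} at $x$ returns $\nabla f(x)$. A \emph{value query} returns $f(x)$ as well. Algorithms may be randomized, may query any point of $\R^d$, and know the parameters of the class. For Theorem~\ref{thm:rpl} we also allow noise.
\begin{assumption}[SGC$_\rho$]
A query at $x$ returns $\nabla f(x,\xi)$ for a fresh independent sample $\xi$. It satisfies $\E_\xi\nabla f(x,\xi)=\nabla f(x)$ and $\E_\xi\norm{\nabla f(x,\xi)}^2\le\rho\norm{\nabla f(x)}^2$, where $\rho\ge1$.
\end{assumption}
Exact gradients correspond to $\rho=1$.

\section{A Restarted Continuized Method}\label{sec:method}
This section builds the algorithm behind our two continuized guarantees. We assume (SGC$_\rho$) and $a\ge0$.

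\subsection{Dynamics and Exact Discretization}
A \emph{run} has three parameters: an inertia $\ell\ge1$, a length $n>0$ and a boost $b\ge0$. A positive boost is used only with exact gradients. Set
\[
\gamma=\frac1{4\rho L},\qquad\gamma'=(1+\ell)\gamma,\qquad\eta=\frac1{4\rho\ell},\qquad g(x,\xi)=\nabla f(x,\xi)+b\,\nu(x).
\]
Let $N=\sum_k\delta_{(T_k,\xi_k)}$, where $T_1<T_2<\cdots$ are the times of a Poisson process of rate one and the $\xi_k$ are independent samples. Starting from $x_0=z_0=x$, the run follows
\begin{equation}\label{eq:cne}
dx_t=\eta(z_t-x_t)\,dt-\gamma\!\int\! g(x_{t^-},\xi)\,N(dt,d\xi),\qquad dz_t=-\gamma'\!\int\! g(x_{t^-},\xi)\,N(dt,d\xi).
\end{equation}
It returns $x'=x_S$, where $S$ is an independent exponential time of mean $\rho n$. It thus uses $\rho n$ gradients on average. As in \citet{even2021}, the process can be simulated exactly. At the jump times it is the iteration \eqref{eq:nest}, with $g$ in place of $\nabla f$ and with $\tilde y_k=\tilde x_k+(1-e^{-\eta(T_{k+1}-T_k)})(\tilde z_k-\tilde x_k)$, where $T_0=0$.

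\subsection{Lyapunov Analysis of One Run}
We need a substitute for $\frac12\norm{z-x^\ast}^2$ that makes sense for any $\minset$. With $D=r^2/2$ and $u=(z-x)/\ell$, let
\[
\Psi(x,z)=(1+\ell)D(x)-\ell D(x-u)+\tfrac{\ell(1+\ell)}2\norm u^2.
\]
Differences of squared distances are a classical tool for inertial methods \citep{alvarez2001}. Here they spare us from differentiating the projection.

\begin{lemma}\label{lem:psi}
Let $\pi$ be a minimizer nearest to $x$.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item $\Psi(x,x)=D(x)$ and $\Psi(x,z)\ge\frac12\norm{z-\pi}^2$.
\item $\Psi(x,z)$ does not increase when $x$ moves along the segment toward $z$.
\item For all $e\in\R^d$, $\Psi(x-e,z-(1+\ell)e)\le\Psi(x,z)-(1+\ell)\dotp{e,z-\pi}+\frac{(1+\ell)^2}2\norm e^2$.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:psi}. In the next statement, $I$ bounds the energy that the boost injects during a run.

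\begin{proposition}\label{prop:run}
Let $I=n\ell b^2/(4L)$ and $A(y)=(\norm{\nabla f(y)}+b)\,a(y)\,r(y)$. The output of a run satisfies
\begin{align}
\E\Big[F(x')+\frac n{8L}\norm{\nabla f(x')}^2\Big]&\le F(x)+I,\label{eq:run1}\\
\frac n{4\ell}\,\E A(x')&\le\frac{Lr(x)^2}{2\ell^2}+2\big(F(x)+I-\E F(x')\big)+I,\label{eq:run2}\\
\E\, r(x')&\le r(x)+5\ell\sqrt{(F(x)+I)/L}.\label{eq:run3}
\end{align}
\end{proposition}

\begin{proof}
\textbf{It\^o formula \:} For a locally Lipschitz function $\phi$ of $(x,z)$, let $\gen\phi$ be the sum of its time derivative between jumps, which exists almost everywhere, and of its mean jump. Splitting $\phi_t-\phi_0$ into continuous increments and jumps, as in \citet[Section~5.1]{hermant2025}, gives $\phi_t=\phi_0+\int_0^t\gen\phi\,ds+M_t$. For the functions below, the mean absolute jump is locally bounded by (SGC$_\rho$), so $M$ is a local martingale.

Suppose that $\phi\ge0$ and $\gen\phi\le\iota-U$, with $\iota$ constant and $U\ge0$. Then $M$ is bounded below on bounded time intervals, so $\E M_t\le0$. Since $\E\int_0^SU_t\,dt=\rho n\,\E U_S$, integrating against the law of $S$ yields
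\begin{equation}\label{eq:dynkin}
\E[\phi_S+\rho n\,U_S]\le\phi_0+\rho n\,\iota.
\end{equation}

\noindent\textbf{Computations \:} Let $\omega=\eta\ell=L\gamma$ and $m=\eta/\gamma'=L/(\ell(1+\ell))$. Between jumps, $\dot x=\omega u$ and $\dot u=-\eta u$. At a jump, both $x$ and $u$ move by $-\gamma g$. Moreover
\[
\frac{L\gamma^2}2\E_\xi\norm g^2\le q:=\frac\gamma4\big(\norm{\nabla f}^2+b^2\big),\qquad m\gamma'^2\le2L\gamma^2.
\]
We use smoothness, and Lemma~\ref{lem:psi} with the minimizer $\pi$ that attains $a(x)$. Since $z-\pi=(x-\pi)+\ell u$, we get
\begin{align*}
\gen F&\le\omega\dotp{\nabla f,u}-\gamma\norm{\nabla f}^2+q,\\
\gen\big(\tfrac L2\norm u^2\big)&\le-L\eta\norm u^2-\omega\dotp{\nabla f,u}+\omega b\norm u+q,\\
\gen(m\Psi)&\le-\eta A-\omega\dotp{\nabla f,u}+\omega b\norm u+2q.
\end{align*}
Also $\omega b\norm u\le\frac{L\eta}2\norm u^2+\frac{\gamma\ell}2b^2$. The non-negative functions $\phi^1=F+\frac L2\norm u^2$ and $\phi^2=\phi^1+F+m\Psi$ therefore satisfy
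\[
\gen\phi^1\le\gamma\ell b^2-\tfrac\gamma2\norm{\nabla f}^2,\qquad\gen\phi^2\le3\gamma\ell b^2-\eta A.
\]

\noindent\textbf{Conclusion \:} We have $\rho n\gamma\ell b^2=I$. Applying \eqref{eq:dynkin} to $\phi^1$ gives \eqref{eq:run1}, and also $\E\norm{u_S}^2\le2(F(x)+I)/L$. Applying it to $\phi^2$ gives
\[
\E\Big[2F(x')+m\Psi_S+\frac n{4\ell}A(x')\Big]\le2F(x)+mD(x)+3I.
\]
As $L/(2\ell^2)\le m\le L/\ell^2$, this implies \eqref{eq:run2}, and also $\E[2\Psi_S]\le r(x)^2+12\ell^2(F(x)+I)/L$. By Lemma~\ref{lem:psi}(i), $r(x')\le\sqrt{2\Psi_S}+\ell\norm{u_S}$. This gives \eqref{eq:run3}, because $\sqrt{12}+\sqrt2<5$.
\end{proof}

\subsection{Sweeping the Inertia}
The appropriate inertia depends on the ratio $r^2/F$, which is unknown and varies along the trajectory. We go through its possible values in decreasing order. A \emph{sweep} with parameters $(J,n,I)$ starts from $X_0$ and performs runs $j=0,\dots,J$. Run $j$ maps $X_j$ to $X_{j+1}$, with length $n$ and
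\[
\ell_j=2^{J-j},\qquad b_j=\sqrt{4LI/(n\ell_j)}.
\]

\begin{proposition}\label{prop:sweep}
Let $X_0$ be deterministic and let $B\ge F(X_0)+(J+1)I$.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item The sequence $F(X_j)+(J+1-j)I$ is a non-negative supermartingale. Moreover
\[
\sum_{j=1}^{J+1}\E\norm{\nabla f(X_j)}^2\le\frac{8LB}n,\qquad\E\,r(X_{J+1})\le r(X_0)+10\cdot2^J\sqrt{B/L}.
\]
\item Let $\zeta>0$ satisfy $r(X_0)\le2^J\zeta$. Let $\mathcal Y$ be a Borel set on which $(\norm{\nabla f}+b_0)\,a\ge\beta>0$. Then
\[
\E\Big[\min\Big\{1,\frac{2r(X_{J+1})}\zeta\Big\}\,\one\{X_1,\dots,X_{J+1}\in\mathcal Y\}\Big]\le\frac{8L\zeta^2+48B}{n\beta\zeta}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Part (i) follows by summing \eqref{eq:run1} and \eqref{eq:run3}, with Jensen's inequality and $\sum_j\ell_j\le2^{J+1}$.

For (ii) we may assume $n\beta\ge8L\zeta$, since otherwise the bound exceeds $1$. Set $\ell_{J+1}=1/2$ and $Z_j=r(X_j)/(\ell_j\zeta)$. Let $\mathcal G_j$ be the event that $X_i\in\mathcal Y$ and $Z_i\le1$ for all $1\le i\le j$. Define
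\[
q_0=1,\qquad q_{j+1}=\E\big[Z_{j+1}\one_{\mathcal G_j}\one\{X_{j+1}\in\mathcal Y\}\big],\qquad d_j=\E[F(X_j)+I-F(X_{j+1})].
\]
These numbers are finite, and $\E[Z_j^2\one_{\mathcal G_j}]\le q_j$. Multiply \eqref{eq:run2} for run $j$ by $\one_{\mathcal G_j}$ and take expectations. The term in parentheses in \eqref{eq:run2} is non-negative by \eqref{eq:run1}, so its indicator can be dropped. Since $b_j\ge b_0$, we obtain
\[
\frac{n\beta\zeta}8\,q_{j+1}\le\frac{L\zeta^2}2\,q_j+2d_j+I.
\]
We have $\sum_j(2d_j+I)\le3B$ and $L\zeta^2/2\le n\beta\zeta/16$. Summing over $j$ gives $\sum_{j\ge1}q_j\le(8L\zeta^2+48B)/(n\beta\zeta)$.

Now suppose that $X_1,\dots,X_{J+1}\in\mathcal Y$. Let $j$ be the first index with $Z_j>1$, or $j=J+1$ if there is none. Then $\min\{1,Z_{J+1}\}\le Z_j\one_{\mathcal G_{j-1}}$. The expectation in (ii) is thus at most $\sum_{j\ge1}q_j$.
\end{proof}

\section{The Price of Removing Function Values}\label{sec:main}
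Let $\mathcal F(\lambda,L,R)$ be the class of $L$-smooth functions that satisfy (SA$_\lambda$) and have a unique minimizer $x^\ast$, with $\norm{x^\ast}\le R$. Gradients are exact in this section. An algorithm \emph{succeeds} if one of its query points satisfies $F\le\varepsilon$. This hitting-time convention is that of \citet{carmon2020} and \citet{yue2023}. We set
\[
Q=\frac{LR^2}\varepsilon,\qquad\mathcal T(\lambda,Q)=\frac1\lambda\min\Big\{\frac1\lambda,\,Q^{1/3}\Big\},
\]
and we assume $Q\ge2$. A tilde hides powers of $\log(Q/\lambda)$.

\subsection{With Function Values}
\begin{proposition}\label{prop:values}
A deterministic algorithm succeeds on $\mathcal F(\lambda,L,R)$ with $\bigO(\lambda^{-1}\log^2Q\,\log(Q/\lambda))$ value queries.
\end{proposition}
This is the baseline for our comparison, and its proof (Section~\ref{sec:pf_values}) assembles known ideas. As in \citet{bubeck2015}, \citet{hinder2020} and \citet{nesterov2021}, a line search ensures that progress in distance does not undo progress in value.

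\subsection{Without Function Values}
\begin{theorem}[Lower bound]\label{thm:lower}
There are numerical constants $c_0,C_0$ such that the following holds for $\lambda\le c_0$, $Q\ge C_0$ and $d\ge C_0\lambda^{-8}$. Consider a randomized algorithm on $\R^d$ that makes at most $c_0\mathcal T(\lambda,Q)$ queries, of which at most $c_0/\lambda$ are value queries. There is $f\in\mathcal F(\lambda,L,R)$, with $L$-Lipschitz gradient and $f^\ast=0$, on which it succeeds with probability at most $1/4$.
\end{theorem}

\begin{theorem}[Matching upper bound]\label{thm:upper}
Let $f$ be $L$-smooth and satisfy (SA$_\lambda$), with $r(0)\le R$. The minimizer need not be unique.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item A sequence of sweeps, with parameters fixed in advance, succeeds with probability at least $3/4$ using $\tilde\bigO(\lambda^{-1}Q^{1/3})$ gradient queries.
\item A deterministic algorithm succeeds using $\bigO(\lambda^{-2}\log^2Q)$ gradient queries.
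\end{enumerate}
\end{theorem}
The proofs are in Sections~\ref{sec:pf_lower} and~\ref{sec:pf_upper}. Theorem~\ref{thm:lower} also applies to algorithms whose queries are all value queries, and shows that they need $\Omega(1/\lambda)$ of them. The randomized complexity of $\mathcal F(\lambda,L,R)$ is therefore
\[
\tilde\Theta(1/\lambda)\ \text{ with function values},\qquad\tilde\Theta(\mathcal T(\lambda,Q))\ \text{ without them}.
\]

\noindent\textbf{Comments \:} The lower bound covers every continuized scheme, whatever its clock, its parameters and its gradient-based restart rule. It also covers Monte Carlo estimation of function values and bisection on directional derivatives. For $Q\ge\lambda^{-3}$ the gap is quadratic, and randomization gains at most logarithmic factors. For $Q\le\lambda^{-3}$, the continuized method of Section~\ref{sec:method} is optimal among gradient-only algorithms, up to logarithmic factors.

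To interpret the scale, note that a smooth convex function satisfies $pa\ge(2Q)^{-1/2}$ wherever $F\ge\varepsilon$ and $r\le R$. At the corresponding level $\lambda=Q^{-1/2}$, a line search keeps the accelerated complexity $\tilde\Theta(Q^{1/2})$. The best gradient-only complexity is $\tilde\Theta(Q^{5/6})$.

\medskip\noindent\textbf{Idea of the lower bound \:} Sampling the gradient estimates a difference of values without bias, but it rarely sees a thin cliff. Our hard function has $M\asymp1/\lambda$ stages. Each stage begins with a long, almost flat terrace, on which the gradient is aligned. Somewhere on the terrace, $f$ rises across a thin cliff. After the terrace comes a steep descent, which takes $n$ queries and only gives back the height of the cliff. An algorithm that sees values locates the cliff by bisection, and the gradient there reveals the next terrace. An algorithm that sees only gradients needs about $n$ queries either to hit the cliff or to complete the descent. Hiding the cliffs this well requires $Q\asymp n^3$, which is the source of the cube root.

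\section{When Random Times Suffice: the PL Inequality Along Rays}
The terraces above are aligned but very flat. Assumption (RPL$_\mu$) bounds the product $pa$ from below and excludes them. The boost is then unnecessary, and \eqref{eq:cne} is the usual continuized Nesterov method.

\begin{theorem}\label{thm:rpl}
Assume ($L$-smooth), (RPL$_\mu$) and (SGC$_\rho$), and let $\kappa=L/\mu$. Let $x^{(k)}$ be the point obtained from $x^{(0)}$ after $k$ sweeps with $J=\lceil\log_2(2\sqrt\kappa)\rceil$, $n=3400\sqrt\kappa$ and $I=0$. Then
\[
\E\sqrt{F(x^{(k)})}\le2^{-k}\sqrt{F(x^{(0)})}.
\]
Each sweep uses $\bigO(\rho\sqrt\kappa\log(2\kappa))$ stochastic gradients on average, and no function value.
\end{theorem}
The proof is in Section~\ref{sec:pf_rpl}. By Markov's inequality, $F(x^{(k)})\le4^{-k}F(x^{(0)})/\delta^2$ with probability at least $1-\delta$. By the Borel-Cantelli lemma, $F(x^{(k)})=o(3^{-k})$ almost surely.

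\medskip\noindent\textbf{Comments \:} The class contains the strongly convex functions, so the factor $\sqrt\kappa$ cannot be improved. Under the stronger assumption of strong aiming, \citet{hermant2025} require $\minset$ to be convex with $C^2$ boundary. \citet{tyurin2026} report a local result for curved sets of minimizers, under strong aiming and weak convexity. For PL functions with $a\ge a_0$, \citet[Theorem~5.3]{hermant2026a} obtains the rate $a_0(\underline\mu/\overline L)^{1/4}\sqrt{\mu/L}$, where $\underline\mu$ and $\overline L$ are the lower and upper quadratic growth constants of $f$. Theorem~\ref{thm:rpl} replaces the factor $(\underline\mu/\overline L)^{1/4}$ by the inverse of a logarithm. On strongly quasar-convex functions with known parameters, the earlier bounds remain better than ours by a logarithm and by constants, which we have not optimized.

\begin{example}
Let $f(x)=\frac12\varphi(\norm x)^2$, where $\varphi$ is concave and $C^2$, $\varphi(t)=\sqrt L\,t$ on $[0,1]$, and $\varphi'=\sqrt\mu$ on $[2,\infty)$. Then $f$ is $L$-smooth and satisfies (RPL$_\mu$). Suppose that $f$ is $(\tau,\mu')$-strongly quasar-convex. Taking $\norm x=2$ gives $\tau\le4\kappa^{-1/2}$, and letting $\norm x\to\infty$ gives $\tau\mu'\le2\mu$. The quasar-convex rate $\tau\sqrt{\mu'/L}$ is therefore at most $\sqrt8\,\kappa^{-3/4}$.
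\end{example}

\section{Proofs of the Main Results}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:pf_lower}
The idea of a rise that gradient queries miss comes from the one-dimensional bounds of \citet{chewi2023}. The monotone chain and the soft projection below are adapted from \citet{carmon2020}, and the random rotation is standard \citep{woodworth2017}. The new difficulty is to combine many cliffs so that (SA$_\lambda$) holds everywhere, while no gradient taken off the current cliff reveals on which side of it the query lies.

\medskip\noindent\textbf{Construction \:} Fix integers $1\le n\le M$, and set
\[
w=\sqrt n,\qquad\Lambda=8nw,\qquad R_1=7\Lambda\sqrt M.
\]
Let $\sigma(t)=3t^2-2t^3$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. Its derivative is Lipschitz, and $\sigma(1-t)=1-\sigma(t)$. We will use
\begin{equation}\label{eq:sigma}
0\le\sigma'(t)\le\min\{\tfrac32,6t_+\}\ \text{ on }\R,\qquad\sigma'(t)\ge3t\ge\sigma(t)\ \text{ on }[0,\tfrac12].
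\end{equation}
Let $\alpha(t)=\sigma(t-1)$ and $\beta(t)=\sigma((t+4)/8)$. With the convention $t_0=2$, define the chain
\[
H(t_1,\dots,t_n)=2n+\sum_{j=1}^n\big[\alpha(-t_{j-1})\beta(-t_j)-\alpha(t_{j-1})\beta(t_j)\big].
\]
It has the following properties.
\begin{enumerate}[label=(H\arabic*),itemsep=1pt]
\item $n\le H\le3n$, and $\nabla H$ is $C$-Lipschitz, since the Hessian is tridiagonal with bounded entries.
\item $-2\le\partial_jH\le0$, and $\partial_jH=0$ when $|t_j|\ge4$. In particular $\norm{\nabla H}\le2w$.
\item If $|t_n|\le2$, then $\norm{\nabla H}\ge1/8$. Indeed, let $j\ge1$ be the first index with $|t_j|\le2$. Then $\alpha(t_{j-1})+\alpha(-t_{j-1})=1$, so $\partial_jH\le-\min_{[-2,2]}\beta'=-9/64$.
\end{enumerate}

Take orthonormal vectors $u_1,\dots,u_{Mn}$ in $\R^d$ and cliff positions $Y_1,\dots,Y_M\in[\Lambda,2\Lambda]$. For $1\le i\le M$, let
\[
e_i=u_{in},\qquad s_i=\dotp{e_i,x},\qquad H_i=H\big(\dotp{u_{(i-1)n+1},x},\dots,\dotp{u_{in},x}\big).
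\]
The $s_i$ are the terrace coordinates, and $s_i$ is the last argument of $H_i$. We let $s_0$ be the constant $6\Lambda$. With $\varsigma_i=(\sum_{j\ge i}(s_j-1)_+^2)^{1/2}$, define
\begin{align*}
K_i&=\sigma\Big(\frac{s_{i-1}-s_i-Y_i}w\Big)&&\text{(cliff)},&G_i&=\sigma\Big(\frac{s_{i-1}-3\Lambda}w\Big)&&\text{(gate)},\\
\Theta_i&=1-\sigma(\varsigma_i/w)&&\text{(switch)},&N_i&=1-\sigma\big((s_i+1)_-/w\big)&&\text{(cutoff)}.
\end{align*}
The term of stage $i$ is
\[
V_i=K_i\,\Theta_i\,N_i\,W_i,\qquad\text{where } W_i=4n-G_i(4n-H_i)\in[n,4n].
\]
With $\psi(s)=\sigma((s-1)/(4\Lambda))$, set
\[
f_0(x)=\sum_{i=1}^M\big[V_i+25(s_i+1)_-^2+1-\psi(s_i)\big]+\psi(s_M)\frac{\norm{x-x^\ast}^2}{100R_1^2}.
\]
Here $x^\ast$ lies in the span of the $u_j$. It has coordinate $6\Lambda$ along each $e_i$ and coordinate $4$ along the other $u_j$. Thus $\norm{x^\ast}\le R_1$, $f_0\ge0$ and $f_0(x^\ast)=0$.

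Finally, let $P(x)=\chi(\norm x)\,x/\norm x$, where $\chi(t)=t$ for $t\le3R_1$ and $\chi'(t)=(4-t/R_1)_+$ for $t\ge3R_1$. Then $\norm{P(x)}\le4R_1$. The Jacobian of $P$ has norm at most $1$ and is $C/R_1$-Lipschitz. The hard function is
\[
f(x)=f_0(P(x))+C_1(\norm x-2R_1)_+^2,
\]
where $C_1\ge1$ is fixed in the next proof.

\begin{lemma}\label{lem:smooth}
At each point, at most one $V_i$ is positive. The gradient of $f$ is $L_0$-Lipschitz, for a numerical constant $L_0$.
\end{lemma}
\begin{proof}
If $V_i>0$, then $s_i>-1-w$ and $s_{i-1}>Y_i+s_i>\Lambda-1-w\ge1+w$. Hence $\Theta_j=0$ for all $j<i$, which proves the first claim.

Each of $K_i$, $G_i$, $\Theta_i$, $N_i$ and $H_i/n$ is bounded by $3$, and has a gradient that is bounded by $C/w$ and is $C/w^2$-Lipschitz. For $\Theta_i$, this follows from the formula $\nabla\Theta_i=-6w^{-2}(1-\varsigma_i/w)_+\sum_{j\ge i}(s_j-1)_+e_j$. Since $n=w^2$, the gradient of $V_i$ is $C$-Lipschitz. It vanishes on $\{V_i=0\}$ because $V_i\ge0$, so the Hessian of $V_i$ vanishes almost everywhere on that set. By the first claim, the Hessian of $\sum_iV_i$ is bounded by $C$ almost everywhere.

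The other terms of $f_0$ have bounded Hessian on the ball of radius $4R_1$. So $\nabla f_0$ is $C$-Lipschitz on this ball. As $\nabla f_0(x^\ast)=0$, we can fix a numerical $C_1\ge1$ such that $\norm{\nabla f_0}\le C_1R_1$ there. The chain rule and the properties of $P$ conclude.
\end{proof}

\begin{lemma}\label{lem:sa}
The point $x^\ast$ is the unique minimizer of $f$. The function $f$ satisfies (SA$_{c_1/M}$) with $L=L_0$, for a numerical constant $c_1$.
\end{lemma}
\begin{proof}
Fix $x\ne x^\ast$. In this proof, $r$ and $a$ are measured with respect to $x^\ast$. We will see that $\nabla f(x)\ne0$, which gives uniqueness.

\smallskip\noindent\emph{Far points.} If $\norm x\ge2R_1$, the cosine between $x$ and $x-x^\ast$ is at least $\sqrt3/2$. If $\norm x\ge3R_1$, then $\nabla f(x)$ is a positive multiple of $x$ of norm at least $2C_1R_1$, plus a vector of norm at most $C_1R_1$. Hence $a(x)\ge(\sqrt3-1)/3\ge1/5$.

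\smallskip\noindent\emph{Decomposition of the gradient.} Now let $\norm x<3R_1$. Then $P$ is the identity near $x$, and $r\le28\Lambda\sqrt M$. If some $V_i$ is positive, let $\theta=K_i\Theta_iN_iG_i$ and $g=\theta\nabla H_i$. Otherwise let $g=0$. By (H2),
\[
\dotp{g,x-x^\ast}\ge0,\qquad\text{and}\quad\norm g\le2\theta w\ \text{ when }V_i>0.
\]
We split $\nabla f(x)-g$ into the following pieces.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item The gradient of $25\sum_j(s_j+1)_-^2$, together with the term $K_i\Theta_iW_i\nabla N_i$. By \eqref{eq:sigma}, the latter is $e_i$ times a number in $[0,24(s_i+1)_-]$. This piece is thus a non-positive combination of the $e_j$ with $s_j<-1$, of norm at least $26(\sum_j(s_j+1)_-^2)^{1/2}$.
\item The term containing $\nabla\Theta_i$, the term containing $\nabla G_i$, and, for each $j$, the term containing $\psi'(s_j)$. Each is a non-positive combination of vectors $e_j$ with $s_j\le5\Lambda$. For $j=M$ we use $\norm{x-x^\ast}^2/(100R_1^2)\le1/4$.
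\item The term containing $\nabla K_i$. When it is non-zero, it is a positive multiple of $e_{i-1}-e_i$, and $\dotp{e_{i-1}-e_i,x-x^\ast}=s_{i-1}-s_i\ge\Lambda$.
\item A non-negative multiple of $x-x^\ast$, and a non-negative multiple of $x$ that vanishes for $\norm x\le2R_1$.
\end{enumerate}
For $i=1$, we have $K_1=G_1=1$ near $x$, so the corresponding terms are absent. Every piece $v$ satisfies $\dotp{v,x-x^\ast}\ge\norm v\,r/(40\sqrt M)$. Let $m$ be the sum of the norms of the pieces. Then
\begin{equation}\label{eq:mass}
\dotp{\nabla f(x),x-x^\ast}\ge\frac{mr}{40\sqrt M}\ge0,\qquad f(x)\le4n+M+1+2m^2\le6M+2m^2.
\end{equation}
In the second inequality, each of the two quadratic penalties is bounded by the squared norm of its piece.

\smallskip\noindent\emph{Claim 1: if $m=0$, then $g\ne0$.} If $m=0$, each $s_j$ lies in $[-1,1]$ or in $[1+4\Lambda,\infty)$. Since $x\ne x^\ast$, piece (d) forces $s_M\le1$. Let $i-1\ge0$ be the last index with $s_{i-1}\ge1+4\Lambda$. Then $K_i=\Theta_i=N_i=G_i=1$ and $|s_i|\le1$, so $g\ne0$ by (H3).

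\smallskip\noindent\emph{Claim 2: if $m<\norm g/2$, then $\norm g\ge1/128$.} Here $g\ne0$, so $\theta>0$. Suppose that one of $K_i,\Theta_i,G_i$ is at most $1/2$. By \eqref{eq:sigma}, its gradient has norm at least its value divided by $w$. Since $W_i\ge n$ and $4n-H_i\ge n$, the corresponding piece has norm at least $\theta n/w\ge\norm g/2$, a contradiction. If $N_i\le1/2$, then $(s_i+1)_-\ge w/2$ and $m\ge13w\ge\norm g$, again a contradiction. So all four factors exceed $1/2$, and $\theta\ge1/16$. There are three cases.
\begin{itemize}[itemsep=0pt]
\item If $|s_i|\le2$, then (H3) gives $\norm g\ge1/128$.
\item If $s_i<-2$, then $m\ge26$ by (a).
\item If $s_i>2$, then $1\le\varsigma_i\le w/2$, so $\norm{\nabla\Theta_i}\ge3/n$ and $m\ge3/4$.
\end{itemize}
In the last two cases, $\norm g>2m\ge1$. This proves the claim.

\smallskip\noindent\emph{Conclusion.} Suppose that $m\ge\norm g/2$. Then $m>0$ by Claim 1, and $\norm{\nabla f(x)}\le3m$. By \eqref{eq:mass}, $a(x)\ge1/(120\sqrt M)$, so $x$ is aligned. Suppose instead that $m<\norm g/2$. Then $\norm{\nabla f(x)}\ge\norm g/2$, while Claim 2 and \eqref{eq:mass} give $f(x)\le CM\norm g^2$. So $x$ is steep. In both cases $a(x)\ge0$ by \eqref{eq:mass}.
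\end{proof}

\begin{lemma}\label{lem:hard}
Let $(u_j)$ be a uniformly random orthonormal family, and let the $Y_i$ be uniform on $[\Lambda,2\Lambda]$, all independent. Let $d\ge Mn+128R_1^2(Mn)^2$. Consider an algorithm that makes at most $Mn/64$ queries, of which at most $M/32$ are value queries. With probability at least $3/4$, all its query points satisfy $f\ge M/2$.
\end{lemma}
\begin{proof}
We condition on the random seed of the algorithm. We maintain a counter $k$ of revealed vectors, starting from $k=0$, and we stop if $k>Mn/2$. The current stage is $i=\lfloor k/n\rfloor+1$. For a query $x$, all coordinates below are those of $P(x)$.

Call the query \emph{regular} if $|\dotp{u_j,P(x)}|<1$ for all $j>k$. Call it a \emph{hit} if it is a value query or if $|s_{i-1}-Y_i|\le2w$. After a hit the counter becomes $k^+=in$. Otherwise it becomes $k^+=k+1$.

\smallskip\noindent\emph{What a regular query reveals.} For a regular query, the following hold near $P(x)$.
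\begin{itemize}[itemsep=0pt]
\item For $j\ge i$ we have $|s_j|<1$, so $\psi(s_j)$, $(s_j+1)_-$ and $(s_j-1)_+$ vanish.
\item For $j>i$ we have $K_j=0$, hence $V_j=0$.
\item For $j<i$, the term $V_j$ involves only $u_1,\dots,u_{(i-1)n}$ and $Y_j$.
\item We have $\Theta_i=N_i=1$, and $G_i>0$ implies $K_i=1$. Therefore
\begin{equation}\label{eq:split}
V_i=4nK_i-G_i(4n-H_i).
\end{equation}
\item Since $\alpha(\pm t)=0$ for $|t|<1$, the function $H_i$ involves no $u_j$ with $j>k+1$.
\end{itemize}
If the query is not a hit, then $K_i$ is locally constant. By \eqref{eq:split}, the gradient is then the same whether $K_i=0$ or $K_i=1$. In all cases, the answer to a regular query is given by a formula that involves only $x$, the vectors $u_1,\dots,u_{k^+}$, and the $Y_j$ with $jn\le k^+$.

Consider the simulated interaction in which \emph{every} query is answered by this formula. It agrees with the true interaction until the first irregular query. In the simulation, condition on the revealed variables and on the past hits and misses. The next query is then determined. Each $u_j$ with $j>k$ is uniform on the unit sphere orthogonal to $u_1,\dots,u_k$. The position $Y_i$ is uniform on $[\Lambda,2\Lambda]$ with at most $n-1$ intervals of length $4w$ removed.

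\smallskip\noindent\emph{Irregular queries.} By Chebyshev's inequality, $|\dotp{u_j,P(x)}|\ge1$ has conditional probability at most $16R_1^2/(d-Mn)$ for each $j>k$. A union bound over the queries and over $j$ shows that some query is irregular with probability at most $1/8$.

\smallskip\noindent\emph{Growth of the counter.} The set of possible values of $Y_i$ has length at least $\Lambda-4nw=4nw$. A gradient query is thus a hit with conditional probability at most $1/n$, and it increases $k$ by at most $2$ on average. A value query increases $k$ by at most $n$. The final counter has expectation at most $Mn/32+Mn/32=Mn/16$. It exceeds $Mn/2$ with probability at most $1/8$.

\smallskip With probability at least $3/4$, all queries are therefore regular and are made with $k\le Mn/2$. At such a query, $\psi(s_j)=0$ for at least $M/2$ indices $j$, so $f\ge M/2$.
\end{proof}

\noindent\textbf{Scaling \:} Replace $f$ by $x\mapsto(4\varepsilon/M)f(x/t)$, with $t^2=4\varepsilon L_0/(ML)$. The new function has $L$-Lipschitz gradient, and steepness and alignment are unchanged. The level $M/2$ becomes $2\varepsilon$. The squared norm of the minimizer is at most $t^2R_1^2=Cn^3\varepsilon/L$, with $C=4\cdot56^2L_0$. Choose
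\[
M=\lfloor c_1/\lambda\rfloor,\qquad n=\min\big\{M,\lfloor(Q/C)^{1/3}\rfloor\big\}.
\]
For $c_0$ small and $C_0$ large, these are positive integers and $d\ge C_0\lambda^{-8}$ meets the requirement of Lemma~\ref{lem:hard}. Moreover $c_0\mathcal T(\lambda,Q)\le Mn/64$ and $c_0/\lambda\le M/32$. By Lemmas~\ref{lem:smooth} and~\ref{lem:sa}, every realization belongs to $\mathcal F(\lambda,L,R)$. By Lemma~\ref{lem:hard}, the success probability is at most $1/4$ on average, hence for some realization. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:pf_upper}
\textbf{Part (i): parameters \:} Let $\bar\ell=Q^{1/3}$, $K=\lceil\log_2Q\rceil+1$, $\delta=1/(100K)$ and $\Gamma=21K/\delta$. Let $n=CK^{12}\bar\ell/\lambda$, with $C$ large. Start from $x^{(0)}=0$. For $i=0,\dots,K-1$, set
\[
B_i=2^{-i}LR^2,\qquad h_i=\delta B_i/\bar\ell,\qquad I_i=\delta B_i/K,\qquad J_i=\big\lceil\log_2\min\{\bar\ell,2^{i/2}\}\big\rceil.
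\]
Let $x^{(i+1)}$ be the output of a sweep with parameters $(J_i,n,I_i)$ started at $x^{(i)}$. Note that $J_i+1\le K$. We also query the output of every run.

Call sweep $i$ \emph{good} if $F(x^{(i+1)})\le B_i/4$ and, in addition, either one of its runs returns a point with $F<h_i$, or $r(x^{(i+1)})\le\frac12\sqrt{B_i/L}$. Let $E_i$ be the event that sweeps $0,\dots,i-1$ are good and that none of their runs returns a point with $F\le\varepsilon$. The event $E_K$ is empty, because $B_{K-1}\le\varepsilon$. We show that
\begin{equation}\label{eq:goal}
\P(E_i\text{ holds and sweep }i\text{ is not good})\le11\delta.
\end{equation}
On $E_i$ we have $F(x^{(i)})\le B_i/2$, so Proposition~\ref{prop:sweep} applies conditionally with $B=B_i$.

\medskip\noindent\textbf{Part (i): initial distance \:} Let $\zeta=\Gamma\sqrt{B_i/L}$. We check that $r(x^{(i)})\le2^{J_i}\zeta$ on $E_i$, outside an event of probability at most $\delta$.

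Suppose first that $2^{i/2}\le\bar\ell$, so that $2^{J_i}\zeta\ge\Gamma R$. For every $j$ we have $2^{J_j}\sqrt{B_j/L}\le2R$. By induction, Proposition~\ref{prop:sweep}(i) gives $\E[r(x^{(i)})\one_{E_i}]\le R+20iR\le21KR$. Markov's inequality concludes.

Suppose next that $2^{i/2}>\bar\ell$. Then $i\ge1$ and $B_{i-1}<2\varepsilon\bar\ell$, so $h_{i-1}<\varepsilon$. On $E_i$, the second alternative must then hold for sweep $i-1$. Hence $r(x^{(i)})\le\frac12\sqrt{B_{i-1}/L}\le\zeta$.

\medskip\noindent\textbf{Part (i): one sweep \:} Assume this distance bound, and drop the index $i$. We consider three events.
\begin{enumerate}[itemsep=1pt]
\item Some $X_j$, $j\ge1$, has $\norm{\nabla f(X_j)}^2\ge2L\lambda h$. By Proposition~\ref{prop:sweep}(i), the probability is at most $4B/(n\lambda h)=4\bar\ell/(n\lambda\delta)\le\delta$.
\item Some $X_j$, $j\ge1$, has $F(X_j)<h$, but $F(X_{J+1})>B/4$. Apply the supermartingale property from the first such index. The probability is at most $4(h+KI)/B\le8\delta$.
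\item All $X_j$, $j\ge1$, lie in $\mathcal Y=\{a\ge\sqrt\lambda\}$, but $r(X_{J+1})>\frac12\sqrt{B/L}$. Then $2r(X_{J+1})/\zeta>1/\Gamma$. Apply Proposition~\ref{prop:sweep}(ii) with $\beta=b_0\sqrt\lambda$, noting that $b_0^2\ge2L\delta B/(Kn\bar\ell)$. The probability is at most
\[
\Gamma\cdot\frac{56\Gamma^2B}{n\beta\zeta}\le56\,\Gamma^2\sqrt{\frac{K\bar\ell}{2n\lambda\delta}}\le\delta.
\]
\end{enumerate}
Suppose that none of them occurs. If some $F(X_j)<h$, the sweep is good because event 2 fails. Otherwise $p(X_j)^2<\lambda$ for all $j\ge1$, because event 1 fails. By (SA$_\lambda$), all these points lie in $\mathcal Y$. Since event 3 fails, $r(X_{J+1})\le\frac12\sqrt{B/L}$. Then $F(X_{J+1})\le B/8$, and the sweep is good. This proves \eqref{eq:goal}.

Summing over $i$, the algorithm fails with probability at most $0.11$. It makes at most $K^2(n+1)$ queries on average. Stopping it after $10K^2(n+1)$ queries adds at most $0.1$ to the failure probability. This proves (i).

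\medskip\noindent\textbf{Part (ii) \:} Let $\Phi=r^2+2F/L$, so that $4F/L\le\Phi\le2r^2$. Since $a\ge0$, a gradient step of size $1/L$ increases $r^2$ by at most $\norm{\nabla f}^2/L^2$. It decreases $2F/L$ by at least the same amount, so it does not increase $\Phi$.

A round starts from a point $y_0$ with a known bound $\Phi(y_0)\le v\le2R^2$. Perform $K=\lceil\lambda^{-1}\log Q\rceil$ gradient steps, and query the iterates $y_0,\dots,y_K$. Assume $F(y_K)>\varepsilon$, since otherwise we have succeeded. The computable numbers
\[
U_k=2L\varepsilon+\sum_{j=k}^{K-1}\norm{\nabla f(y_j)}^2
\]
satisfy $U_k\le2LF(y_k)$. Some $k<K$ has $\norm{\nabla f(y_k)}^2<\lambda U_k$. Otherwise we would get $2L\varepsilon=U_K\le(1-\lambda)^KU_0\le L^2R^2/Q=L\varepsilon$. For such a $k$ we have $p(y_k)^2<\lambda$, and so $a(y_k)\ge\sqrt\lambda$.

The round returns $y=y_k-t\,\nu(y_k)$, with $t=\sqrt{\lambda v/8}$. Writing $\Phi_k=\Phi(y_k)\le v$, we get
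\[
\Phi(y)\le\Phi_k-2t\sqrt\lambda\,r(y_k)+2t^2\le\Phi_k-\frac\lambda2\sqrt{v\Phi_k}+\frac{\lambda v}4\le\Big(1-\frac\lambda4\Big)v.
\]
The last step holds because the middle expression is convex in $\sqrt{\Phi_k}\in[0,\sqrt v]$. Start from $y_0=0$ and $v=2R^2$. After $\lceil4\lambda^{-1}\log Q\rceil$ rounds, we have $F\le Lv/4\le\varepsilon$. \qed

\subsection{Proof of Proposition~\ref{prop:values}}\label{sec:pf_values}
We use a variant of the binary search of \citet{hinder2020}, proved in Appendix~\ref{app:search}.
\begin{lemma}\label{lem:search}
Given $x,z$ and $\delta>0$, one can find $y\in[x,z]$ with $f(y)\le f(x)+\delta$ and $\dotp{\nabla f(y),z-y}\ge0$, using $\bigO(\log(2+L\norm{z-x}^2/\delta))$ value queries.
\end{lemma}
Suppose that we hold a point $\bar x$ with $F(\bar x)\le h$, where $\varepsilon<h\le LR^2/2$. We show how to find a point with $F\le h/2$. Let $n=\lceil4/\lambda\rceil$.

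A round takes a center $z$ and a radius $\zeta$. It sets $x=\bar x$ and repeats the following step. Compute $y$ by Lemma~\ref{lem:search} with $\delta=\lambda h/4$, and then:
\begin{itemize}[itemsep=0pt]
\item if $\norm{\nabla f(y)}^2\ge L\lambda h$, set $x\leftarrow y-\sqrt{\lambda h/L}\,\nu(y)$;
\item otherwise, set $x\leftarrow y$ and $z\leftarrow z-\zeta\nu(y)/\sqrt n$.
\end{itemize}
The round ends after $n$ steps of the second kind, and returns the average $\bar y$ of their points $y$. A step of the first kind decreases $f(x)$ by at least $\lambda h/4$. A step of the second kind increases it by at most $\lambda h/4$. Since $F\ge0$, a round has at most $3n$ steps.

Assume that all queried points have $F>h/2$, and that $\norm{z-x^\ast}\le\zeta$ at the start of the round. In a step of the second kind, $p(y)^2<\lambda$. Hence $\dotp{\nu(y),z-x^\ast}\ge\dotp{\nu(y),y-x^\ast}\ge\sqrt\lambda\,r(y)$. The step thus changes $\norm{z-x^\ast}^2$ by at most $\zeta^2/n-2\zeta\sqrt{\lambda/n}\,r(y)$. Summing and using the convexity of $r$, we get
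\[
r(\bar y)\le\zeta/\sqrt{n\lambda}\le\zeta/2.
\]
Start from $(z,\zeta)=(0,R)$, and replace $(z,\zeta)$ by $(\bar y,\zeta/2)$ after each round. After $\lceil\log_2Q\rceil$ rounds, query the center. It satisfies $F\le LR^2/(2Q^2)\le h/2$, which contradicts our assumption. So the queried point with the smallest value has $F\le h/2$.

We apply this $\bigO(\log Q)$ times, starting from $\bar x=0$ and $h=LR^2/2$. The total number of steps is $\bigO(\lambda^{-1}\log^2Q)$. Each step produces points within distance $R$ of the convex hull of the earlier ones. Every search therefore costs $\bigO(\log(Q/\lambda))$ queries. \qed

\subsection{Proof of Theorem~\ref{thm:rpl}}\label{sec:pf_rpl}
Let $\pi$ be a minimizer nearest to $x$. Every interior point of the segment $[\pi,x]$ has $\pi$ as its only nearest minimizer. By (RPL$_\mu$), $\sqrt F$ grows along this segment with slope at least $\sqrt{\mu/2}$. Hence $F(x)\ge\frac\mu2r(x)^2$.

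It suffices to study one sweep. Let $B=F(X_0)$, which we may assume to be positive. We apply Proposition~\ref{prop:sweep}(ii) with
\[
\zeta=\sqrt{B/(2L)},\qquad\mathcal Y=\{F>B/16\},\qquad\beta=\sqrt{\mu B/8}.
\]
Its hypotheses hold: $r(X_0)\le2\sqrt\kappa\,\zeta\le2^J\zeta$, and $\norm{\nabla f}\,a\ge\beta$ on $\mathcal Y$. By smoothness, $r>\zeta/2$ on $\mathcal Y$, so the minimum in Proposition~\ref{prop:sweep}(ii) equals $1$. Therefore
\[
\P(X_1,\dots,X_{J+1}\in\mathcal Y)\le\frac{52B}{nB/(4\sqrt\kappa)}=\frac{208}{3400}<\frac1{16}.
\]
Let $j^\ast$ be the first index $j\ge1$ with $X_j\notin\mathcal Y$, or $j^\ast=J+1$ if there is none. Both $F(X_j)$ and $\sqrt{F(X_j)}$ are supermartingales. By optional stopping and the Cauchy-Schwarz inequality,
\[
\E\sqrt{F(X_{J+1})}\le\E\sqrt{F(X_{j^\ast})}\le\frac{\sqrt B}4+\sqrt{\P(X_{j^\ast}\in\mathcal Y)\;\E F(X_{j^\ast})}\le\frac{\sqrt B}2.
\]
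Iterating gives the bound. A sweep uses $\rho n(J+1)$ gradients on average. \qed

\appendix
\section{Technical Lemmas}
\subsection{Proof of Lemma~\ref{lem:psi}}\label{app:psi}
\textbf{Statement (i) \:} The first claim is immediate. For the second, let $v=x-\pi$. We have $D(x)=\frac12\norm v^2$ and $D(x-u)\le\frac12\norm{v-u}^2$. We conclude with the identity
\[
(1+\ell)\norm v^2-\ell\norm{v-u}^2+\ell(1+\ell)\norm u^2=\norm{v+\ell u}^2.
\]

\noindent\textbf{Statement (ii) \:} Let $v=x-z$ and $\varphi(t)=\frac{t^2}2\norm v^2-D(z+tv)$. This function is convex, since it is the supremum over $y\in\minset$ of the affine functions $t\mapsto\frac{t^2}2\norm v^2-\frac12\norm{z+tv-y}^2$. Let $q=1+1/\ell$. In $\Psi(z+tv,z)$ the quadratic terms cancel, and
\[
\Psi(z+tv,z)=\ell\big(\varphi(qt)-q\,\varphi(t)\big).
\]
For almost every $t\ge0$, the derivative is $\ell q(\varphi'(qt)-\varphi'(t))\ge0$. So $\Psi$ does not increase as $t$ decreases from $1$ to $0$.

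\medskip\noindent\textbf{Statement (iii) \:} The update replaces $u$ by $u-e$ and leaves $x-u$ unchanged. Also $D(x-e)\le D(x)-\dotp{e,x-\pi}+\frac12\norm e^2$. The change in $\Psi$ is therefore at most
\[
(1+\ell)\big(-\dotp{e,x-\pi}+\tfrac12\norm e^2\big)+\ell(1+\ell)\big(-\dotp{e,u}+\tfrac12\norm e^2\big).
\]
This is the stated bound, because $z=x+\ell u$. \qed

\subsection{Proof of Lemma~\ref{lem:search}}\label{app:search}
Let $\varphi(t)=f(x+t(z-x))-f(x)$. If $\varphi(1)\le\delta$, return $z$. Otherwise bisect $[0,1]$, keeping an interval $[s,t]$ with $\varphi(s)\le\delta s$ and $\varphi(t)>\delta t$. By smoothness,
\[
\delta(t-s)<\varphi(t)-\varphi(s)\le\varphi'(s)(t-s)+\tfrac L2\norm{z-x}^2(t-s)^2.
\]
Hence $\varphi'(s)>0$ as soon as $t-s\le2\delta/(L\norm{z-x}^2)$. At that point, return $y=x+s(z-x)$. \qed

\begin{thebibliography}{99}\small
\bibitem[Allen-Zhu and Orecchia(2017)]{allenzhu2017} Z.~Allen-Zhu and L.~Orecchia. Linear coupling: an ultimate unification of gradient and mirror descent. In \emph{ITCS}, 2017.
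\bibitem[Alvarez and Attouch(2001)]{alvarez2001} F.~Alvarez and H.~Attouch. An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. \emph{Set-Valued Analysis}, 9:3--11, 2001.
\bibitem[Bubeck et~al.(2015)]{bubeck2015} S.~Bubeck, Y.~T. Lee, and M.~Singh. A geometric alternative to Nesterov's accelerated gradient descent. arXiv:1506.08187, 2015.
\bibitem[Carmon et~al.(2020)]{carmon2020} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 184:71--120, 2020.
\bibitem[Chewi et~al.(2023)]{chewi2023} S.~Chewi, S.~Bubeck, and A.~Salim. On the complexity of finding stationary points of smooth functions in one dimension. In \emph{ALT}, 2023. arXiv:2209.07513.
\bibitem[Even et~al.(2021)]{even2021} M.~Even, R.~Berthier, F.~Bach, N.~Flammarion, P.~Gaillard, H.~Hendrikx, L.~Massouli\'e, and A.~Taylor. Continuized accelerations of deterministic and stochastic gradient descents, and of gossip algorithms. In \emph{NeurIPS}, 2021.
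\bibitem[Gbaguidi and Hermant(2026)]{gbaguidi2026} E.~Gbaguidi and J.~Hermant. Accelerated stochastic zeroth-order quasar-convex optimization. arXiv:2607.19965, 2026.
\bibitem[Gupta and Wojtowytsch(2025)]{gupta2025} K.~Gupta and S.~Wojtowytsch. Nesterov acceleration in benignly non-convex landscapes. In \emph{ICLR}, 2025.
\bibitem[Hermant(2026)]{hermant2026a} J.~Hermant. Acceleration for Polyak-\L{}ojasiewicz functions with a gradient aiming condition. arXiv:2602.10022, 2026.
\bibitem[Hermant et~al.(2024)]{hermant2024} J.~Hermant, J.-F. Aujol, C.~Dossal, and A.~Rondepierre. Study of the behaviour of Nesterov accelerated gradient in a non convex setting: the strongly quasar convex case. arXiv:2405.19809, 2024.
\bibitem[Hermant et~al.(2025)]{hermant2025} J.~Hermant, J.-F. Aujol, C.~Dossal, L.~Huang, and A.~Rondepierre. Continuized Nesterov acceleration for non-convex optimization. arXiv:2512.16533, 2025.
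\bibitem[Hermant et~al.(2026)]{hermant2026b} J.~Hermant, J.-F. Aujol, C.~Dossal, L.~Huang, A.~Rondepierre, and I.~Waldspurger. Continuized Nesterov momentum achieves the $O(\varepsilon^{-7/4})$ complexity in smooth nonconvex optimization. arXiv:2602.05504, 2026.
\bibitem[Hinder et~al.(2020)]{hinder2020} O.~Hinder, A.~Sidford, and N.~Sohoni. Near-optimal methods for minimizing star-convex functions and beyond. In \emph{COLT}, 2020. arXiv:1906.11985.
\bibitem[Jordan et~al.(2023)]{jordan2023} M.~I. Jordan, G.~Kornowski, T.~Lin, O.~Shamir, and M.~Zampetakis. Deterministic nonsmooth nonconvex optimization. In \emph{COLT}, 2023. arXiv:2302.08300.
\bibitem[Nemirovski and Yudin(1983)]{nemirovski1983} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem[Nesterov(1983)]{nesterov1983} Y.~Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. \emph{Soviet Mathematics Doklady}, 27:372--376, 1983.
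\bibitem[Nesterov et~al.(2021)]{nesterov2021} Y.~Nesterov, A.~Gasnikov, S.~Guminov, and P.~Dvurechensky. Primal-dual accelerated gradient methods with small-dimensional relaxation oracle. \emph{Optimization Methods and Software}, 36:773--810, 2021.
\bibitem[Tyurin et~al.(2026)]{tyurin2026} A.~Tyurin, Q.~Pham, V.~Khrulkov, and I.~Oseledets. LongTails: automated research in optimization. arXiv:2611.13872, 2026.
\bibitem[Wang and Wibisono(2023)]{wang2023} J.-K. Wang and A.~Wibisono. Continuized acceleration for quasar convex functions in non-convex optimization. In \emph{ICLR}, 2023. arXiv:2302.07851.
\bibitem[Woodworth and Srebro(2017)]{woodworth2017} B.~Woodworth and N.~Srebro. Lower bound for randomized first order convex optimization. arXiv:1709.03594, 2017.
\bibitem[Yue et~al.(2023)]{yue2023} P.~Yue, C.~Fang, and Z.~Lin. On the lower bound of minimizing Polyak-\L{}ojasiewicz functions. In \emph{COLT}, 2023. arXiv:2212.13551.
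\end{thebibliography}

\end{document}
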